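# A selection rule for fluctuation driven oscillations of identical inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, identical inhibitory quadratic integrate-and-fire neurons with instantaneous synapses have a continuum of collective oscillations. We ask which of them are limits of periodic solutions of the mean-field Fokker–Planck equation when extrinsic or endogenous Gaussian noise vanishes at fixed coupling. Suppose that the firing rates converge uniformly to a positive rate with one burst per cycle. We prove that in the limit each neuron fires exactly once every two cycles, and that the second pseudo-cumulant does not vanish with the noise. If the burst is symmetric in time, the limit density is the normalized geometric mean of two Lorentzians, and the firing rate is an arithmetic-geometric mean. Such oscillations exist for every coupling beyond an explicit value.

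***Introduction.*** The Lorentzian distribution (LD) keeps its form under real Möbius maps. These maps underlie several exact reductions of collective dynamics, among them the Watanabe–Strogatz and Ott–Antonsen (OA) theories of phase oscillators [1,2] and the Montbrió–Pazó–Roxin (MPR) model of quadratic integrate-and-fire (QIF) neurons [3]. For identical neurons with instantaneous synapses the MPR model is conservative. It has a continuum of collective oscillations (COs), and nothing chooses among them [4].

Gaussian noise can remove this degeneracy. Perturbative studies of oscillator ensembles indicate that weak noise holds a population near the OA manifold [5,6]. For QIF neurons, Goldobin, di Volo and Torcini [7] measured the departure from the LD by pseudo-cumulants $W_m$. They argued that $|W_m|\propto\sigma^{2(m-1)}$ in heterogeneous populations with noise amplitude $\sigma$, and they found COs that owe their existence to the noise. They also remarked that identical neurons at vanishing noise may approach a non-Lorentzian manifold, without identifying it.

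More recently, these COs have been followed numerically in the Fokker–Planck equation (FPE) [8]. Simulations of globally coupled networks show two groups of neurons firing in alternation [9]; see [10] for earlier work on clustering in noisy inhibitory networks. However, these studies do not determine the limit of vanishing noise. Published existence theorems for periodic mean-field solutions, such as [11–13], concern other models and start from a limit cycle of a reduced system or from a Hopf point.

In this Letter we ask which noiseless COs survive arbitrarily weak noise, and with which density. For positive continuous rates with one burst per cycle, we show that only the two-to-one resonance survives. With a prescribed input, this resonance is the analogue of the band-centre anomaly of one-dimensional Anderson localization [14–17]. The averaged equation used below, and its inverse square root solution, are known in that setting. What is new is that the network has to tune itself to the anomaly, and that it can do so on a whole half-line of couplings. All proofs are in the Supplemental Material.

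***Identical populations of quadratic integrate-and-fire neurons.*** We take the networks of [7] without heterogeneity:

$$\dot V_j=V_j^2+I_0+J_0r(t)+\sigma\xi_j(t),\qquad \sigma^2=\varepsilon(\pi r)^p. \tag{1}$$

Here $I_0>0$, $J_0=-\pi\kappa<0$, $r$ is the population firing rate, and $\langle\xi_j(t)\xi_l(t')\rangle=2\delta_{jl}\delta(t-t')$. A neuron that reaches $+\infty$ fires and restarts from $-\infty$. The exponent $p=0$ gives extrinsic noise. The exponent $p=1$, with $\varepsilon=J_0^2/(2\pi K)$, gives the diffusion approximation for a sparse network of in-degree $K$. The mean-field density obeys

$$\partial_tw+\partial_V\big[(V^2+I_0+J_0r)w\big]=\sigma^2\partial_V^2w,\qquad r=\lim_{V\to\infty}V^2w. \tag{2}$$

By a solution we mean a probability density which, written in the angle $2\arctan V$, is a $C^1$ function of time with values in the smooth functions on the circle. The pseudo-cumulants are defined by $\ln\int e^{ikV}w\,dV=-W_1k-W_2k^2/2-\dots$ as $k\downarrow0$.

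Fix $I_0$, $J_0$ and $p\in\{0,1\}$. A *limit oscillation* of period $T$ is a positive nonconstant function $r(t)$ that is the locally uniform limit of the rates of $T_n$-periodic solutions of (2), with $\varepsilon_n\downarrow0$ and $T_n\to T\in(0,\infty)$. Its number of spikes per neuron and per period is

$$\nu=\int_0^Tr\,dt .$$

We call it *single-burst* if a period consists of one interval of strict increase of $r$ and one of strict decrease.

***Selection rule and pseudo-cumulants.*** Let $z=\mu+iA$, with $A=u^2>0$, solve $\dot z=z^2+I_0+J_0r(t)$. We use the classical Ermakov change of variables

$$V=\mu-A\cot\varphi,\qquad d\theta=A\,dt,\qquad w\,dV=P\,d\varphi/\pi, \tag{3}$$

with $\varphi\in\mathbb R/\pi\mathbb Z$. Write $\mathcal LP=\partial_\varphi(\sin^2\!\varphi\,P)$ and $h(\theta)=P(0,\theta)$. Then $\pi r=Ah$, $\mu=uu'$, and (2) becomes

$$(\partial_\theta+\partial_\varphi)P=\varepsilon\,b\,\mathcal L^2P,\qquad b=u^{2p-6}h^p, \tag{4}$$

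$$u''+u=I_0u^{-3}-\kappa h/u. \tag{5}$$

Conversely, a periodic solution of (4)–(5) with $u>0$ gives a periodic solution of (2). The MPR model is the case $\varepsilon=0$, $P\equiv1$. Multiplying (5) by $u'$ shows that every periodic solution satisfies the energy balance

$$\oint h\,\frac{u'}{u}\,d\theta=0. \tag{6}$$

**Theorem 1.** *For every limit oscillation, $2\nu$ is an integer. For a single-burst limit oscillation, $\nu=1/2$.*

Away from half-integer $\nu$, the term of order $\varepsilon$ in (6) cannot vanish, whatever the amplitude and the inhibitory coupling. The delicate values are $\nu=1/3$ and $2/3$, where a higher resonance contributes at the same order.

To describe the surviving density, let $f_{\beta,\delta}$ be the $\pi/2$-periodic solution with mean one of

$$\big(Df'+\tfrac12D'f+\delta f\big)'=0,\qquad D=3+\beta\cos4\theta. \tag{7}$$

It is positive, and $f_{\beta,0}\propto D^{-1/2}$.

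**Theorem 2.** *Let $r$ be a single-burst limit oscillation.*

*(a) The densities converge, with all derivatives on the circle. In the frame (3) with $z$ periodic and a suitable origin of $\theta$, the limit is $P=f_{\beta,\delta}(\theta-\varphi)$ for some $0<\beta<1$ and $\delta\in\mathbb R$. It is not a LD, and $W_2(t)$ converges to a function that is not identically zero.*

*(b) If $r$ is symmetric about some instant, then $\delta=0$ and the limit density is*

$$w(V,t)=\frac{r(t)}{|V-z_1(t)|\,|V-z_2(t)|}. \tag{8}$$

*The points $z_1\ne z_2$ lie in the upper half-plane, are exchanged after one period, and obey*

$$\dot z_j=z_j^2+I_0+J_0r,\qquad \pi r=\operatorname{AGM}\Big(\tfrac12|z_1-\bar z_2|,\ \sqrt{\operatorname{Im}z_1\operatorname{Im}z_2}\Big), \tag{9}$$

*where AGM is the arithmetic-geometric mean.*

In particular, no MPR cycle, taken with its minimal period, is a limit oscillation. Equations (9) form a closed four-dimensional neural mass model, which reduces to the MPR model when $z_1=z_2$. Noiseless populations have infinitely many invariant families of densities [1]. For symmetric single bursts, (8) is the family that the noise selects.

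***Networks with extrinsic noise and with endogenous fluctuations.*** The selected oscillations do occur. Put

$$J_c=24\pi\sqrt{I_0/145}\quad(p=0),\qquad J_c=26\pi\sqrt{I_0/155}\quad(p=1). \tag{10}$$

**Theorem 3.** *Let $J_0<-J_c$. For all sufficiently small $\varepsilon>0$, Eq. (2) has a nonconstant periodic solution. These solutions can be chosen so that every sequence $\varepsilon_n\downarrow0$ has a subsequence converging to a symmetric single-burst limit oscillation, and hence to a density (8).*

The coupling $-J_c$ is the point where this family of limits meets the asynchronous state. Small MPR cycles reach $\nu=1/2$ only at $|J_0|=6\pi\sqrt{I_0/7}\simeq7.12\sqrt{I_0}$. The values (10), about $6.26\sqrt{I_0}$ and $6.56\sqrt{I_0}$, are lower because the deformation of the LD acts back on the collective frequency. The shift persists as $\varepsilon\to0$ and depends on the origin of the noise.

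For the globally coupled example of [7], $I_0=0.38$ gives $J_c\simeq3.86$, and the COs reported there have $|J_0|=6.3$. For the sparse example, $I_0=0.19$ gives $J_c\simeq2.86$, while the network simulations place the onset near $2.9$. These comparisons are only indicative, since the simulated networks have finite noise and some heterogeneity.

***Conclusions.*** For identical inhibitory QIF neurons at fixed coupling, vanishing noise fixes the spike number of every single-burst limit oscillation and keeps its density away from the LD. This gives a reason for the alternate firing seen in [9]. It also shows that the smallness hierarchy of [7] does not extend to these homogeneous COs.

We have not proved that the oscillations are stable or unique, that none exist for $|J_0|\le J_c$, or that asymmetric bursts are impossible. Limits with unbounded rates or diverging coupling are outside our setting.

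---

# Supplemental Material

Angular brackets denote the mean over $\theta$. A family of functions of $(\varphi,\theta)$ is *smoothly bounded* if the $\varphi$-derivatives of each order, including order zero, are uniformly bounded.

## I. Averaging with degenerate diffusion

The rate is read at $\varphi=0$, where the diffusion vanishes. We therefore need estimates, uniform in $\varepsilon$, for

$$(\partial_\theta+\partial_\varphi)Q=\varepsilon\,(b\,\mathcal L^2Q+S). \tag{S1}$$

**Lemma 1.** *Let $0<\varepsilon\le1$ and let $b(\theta)$ be a given measurable $\Theta$-periodic function. Suppose that $\Theta$ and the values of $b$ lie in a fixed compact subset of $(0,\infty)$.*

*(i) The linear equation (4) has exactly one $\Theta$-periodic solution with $\varphi$-mean one. It is nonnegative and smooth in $\varphi$.*

*(ii) Consider $\Theta$-periodic solutions $Q$ of (S1) that are smooth in $\varphi$ and have zero $\varphi$-mean. If the sources $S$ are smoothly bounded, so are $Q$ and $\partial_\theta Q$.*

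*(iii) In (ii), let $\varepsilon_n\to0$, $\Theta_n\to\Theta$, let $b_n\to b$ and $S_n\to S$ weakly, and let*

$$\delta_n=(\Theta_n-\Theta)/(\varepsilon_n\Theta)\to\delta\in[-\infty,\infty].$$

*Then $Q_n\to q(\theta-\varphi)$ locally uniformly, with all $\varphi$-derivatives. If $\Theta/\pi$ is irrational or $|\delta|=\infty$, then $q=0$. Otherwise $q$ is the zero-mean $\pi$-periodic solution of*

$$\big(Dq'+\tfrac12D'q+\delta q\big)'+\bar S=0, \tag{S2}$$

*where $D(\alpha)=\langle b(\theta)\sin^4(\theta-\alpha)\rangle$ and $\bar S(\alpha)=\langle S(\theta-\alpha,\theta)\rangle$.*

*Proof.* The fields $X_0=\partial_\theta+\partial_\varphi$ and $X=\sin^2\!\varphi\,\partial_\varphi=-\mathcal L^*$ satisfy the bracket condition, because $[X_0,[X_0,X]]=2\cos2\varphi\,\partial_\varphi$. Hörmander's inequality [18] therefore gives $\gamma>0$ such that, on the torus,

$$X_0G=\mathcal LF_1+F_2\quad\Longrightarrow\quad\|G\|_{H^\gamma}\le C\big(\|G\|+\|XG\|+\|F_1\|+\|F_2\|\big).$$

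The norms on the right are in $L^2$. The fields do not involve $b$ or $\varepsilon$, and a partition of unity makes $C$ uniform in $\Theta$.

Let $\|\cdot\|_k$ be the norm of $L^2_\theta H^k_\varphi$, for real $k$. Put $\Lambda=(1-\partial_\varphi^2)^{k/2}$ and $G=\Lambda Q$. We have $[\Lambda,\mathcal L^2]=2\mathcal L[\Lambda,\mathcal L]+[[\Lambda,\mathcal L],\mathcal L]$, and both commutators on the right have order $k$. Hence

$$X_0G=\varepsilon\big(b\,\mathcal L(XG+E_1)+E_2\big),\qquad\|E_i\|\le C_k(\|Q\|_k+\|S\|_k).$$

Multiply by $G$ and integrate over the torus. The left side vanishes and $\varepsilon$ cancels, so $\|XG\|$ obeys the same bound as $\|E_i\|$. Therefore

$$\|Q\|_{k+\gamma}\le C_k(\|Q\|_k+\|S\|_k). \tag{S3}$$

For (i), fix $\varepsilon$. The initial value problem is solved by a stochastic flow of Möbius maps, which preserves smoothness. Applying (S3) with nested cutoffs in $\theta$, starting from $k=-1$, shows that the period map is bounded from measures into every $H^k$. This Markov operator is thus strong Feller. It is irreducible, since the noise can steer a phase freely within $(0,\pi)$ and the drift carries it through $0$. By compactness and Doob's theorem it has a unique invariant probability measure, which is smooth. Every invariant signed measure is a multiple of it.

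By interpolation, (S3) gives $\|Q\|_k\le C_k(\|Q\|_0+\|S\|_k)$ for $k\ge0$. Together with (S1), this proves (ii) for any family on which $\|Q\|_0$ is bounded.

We next prove (iii) under that bound. A subsequence converges to some $q(\theta-\varphi)$, where $q$ has zero mean and periods $\pi$ and $\Theta$. If $\Theta/\pi$ is irrational, then $q=0$. Otherwise choose an integer $N\ge1$ with $N\Theta\in\pi\mathbb Z$ and put $q_n(\alpha)=Q_n(-\alpha,0)$. Integration of (S1) along $\varphi=\theta-\alpha$ gives

$$q_n\big(\alpha-N(\Theta_n-\Theta)\big)-q_n(\alpha)=\varepsilon_n\int_0^{N\Theta_n}(b_n\mathcal L^2Q_n+S_n)(\theta-\alpha,\theta)\,d\theta.$$

Divide by $\varepsilon_nN\Theta$. The limit is (S2) if $\delta$ is finite, and we obtain $q'=0$ otherwise. Since $D>0$, the periodic solutions of the homogeneous equation (S2) are the multiples of one positive function. So $q$ is unique and the whole sequence converges.

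Finally, suppose that $\|Q_n\|_0\to\infty$ in (ii). Divide by this norm and extract a convergent subsequence. Its limit is nonzero, has zero mean and has no source. This contradicts (i) if $\varepsilon_n$ has a positive limit, and the preceding paragraph if $\varepsilon_n\to0$. ∎

## II. The noiseless limit

Let $r$ be a limit oscillation, and first use (3) with $z_n(0)=z(0)$ arbitrary. Then $z_n\to z$ and $h_n\to h=\pi r/A$ locally uniformly. Along a subsequence $P_n$ converges weakly to $m(\theta-\varphi)$, for some measure $m$ on the circle. Equation (4) gives

$$\frac{d}{d\theta}\int_0^\pi\varphi P_n\,d\varphi=\pi-\pi h_n+O(\varepsilon_n).$$

In the limit this says that $m=h\,d\theta$ on the range of $\theta$. That range is $\mathbb R$, because $\int h\,d\theta=\pi\int r\,dt$ diverges at both ends. Thus $h$ is positive, continuous and $\pi$-periodic, with mean one.

The time-$T$ map of a noiseless neuron driven by $r$ is a Möbius map preserving a positive density. It is therefore elliptic or the identity, and it fixes a point of the upper half-plane. We now take this point as $z(0)$. Then $u$ and $h$ have period $\Theta=\int_0^TA\,dt$, and

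$$\pi\nu=\int_0^\Theta h\,d\theta=\Theta.$$

Every phase $\varphi$ advances by $\pi\nu$ per period.

If $\nu\notin\mathbb N$, the map is elliptic and its fixed point persists. We then choose $z_n$ to be $T_n$-periodic. Lemma 1 and the balance (6) apply, with $\Theta_n\to\Theta$ and $u_n\to u$ in $C^1$. We pass to a subsequence on which $\delta_n$ has a limit.

We will also use the following consequence of (5), where $R=\pi r=Ah$:

$$A'''+4A'=-2\kappa R'/A. \tag{S4}$$

It holds in the sense of measures whenever $R$ has bounded variation.

## III. Quantization of the spike number

Here we prove the first statement of Theorem 1. Suppose that $2\nu\notin\mathbb N$.

**First order.** For $k=2,4$, let $Y_k$ be the unique $\Theta$-periodic solution of $Y_k'-ikY_k=b$. In particular,

$$Y_4(\theta)=\frac{i}{2\sin2\Theta}\int_0^\Theta e^{4i(s-\Theta/2)}\,b(\theta-s)\,ds. \tag{S5}$$

Since $\mathcal L^21=\cos2\varphi-\cos4\varphi$, the function

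$$P^{(1)}=\operatorname{Re}\big(Y_2e^{-2i\varphi}-Y_4e^{-4i\varphi}\big)$$

solves $(\partial_\theta+\partial_\varphi)P^{(1)}=b\,\mathcal L^21$. Define $P^{(1)}_n$ likewise from $b_n$ and $\Theta_n$. Then $Q_n=(P_n-1)/\varepsilon_n-P_n^{(1)}$ solves (S1) with $S_n=b_n\mathcal L^2P_n^{(1)}$. Lemma 1 gives $h\equiv1$, and (6) gives

$$\big\langle(h_1+q)\,u'/u\big\rangle=0,\qquad h_1=\operatorname{Re}(Y_2-Y_4). \tag{S6}$$

Now $u$ is a nonconstant periodic solution of the autonomous equation (5). Let $2L$ be its minimal period, and choose the origin so that $u$ is even with $u'>0$ on $(0,L)$. By (S4), $y=A'$ solves $y''+(4+2\kappa/A)y=0$, so Sturm comparison gives $L<\pi/2$. Also $L\ne\pi/4$, because $\Theta$ is a multiple of $2L$. The weight $b=A^{p-3}$ is even and strictly decreasing on $(0,L)$.

We will contradict (S6) by showing that the odd part of $h_1+q$ has a strict sign on $(0,L)$.

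By uniqueness $Y_k$ has period $2L$, and $\operatorname{Re}Y_k$ is odd and solves $y''+k^2y=b'$. Subtracting the two Dirichlet Green functions on $(0,L)$ gives

$$h_1(\theta)=\int_0^L\Gamma(\theta,s)\,|b'(s)|\,ds,\qquad \Gamma=-\frac{\sin2x\,\sin2y\,(\cos2x\cos2y-\cos2L)}{\sin4L}, \tag{S7}$$

where $x=\min(\theta,s)$ and $y=L-\max(\theta,s)$. Since $x+y\le L<\pi/2$, we have $\cos2x\cos2y>\cos2(x+y)\ge\cos2L$. Hence $h_1$ has the strict sign of $-\sin4L$ on $(0,L)$. This settles every case in which $q=0$.

**Higher resonances.** Assume that $q$ is given by (S2). Since $2\nu\notin\mathbb N$, we have $D=\frac38\langle b\rangle$, and the frequencies $2$ and $4$ are absent from $\bar S$. With $e_k=e^{-ik\varphi}$,

$$\mathcal Le_k=\tfrac i4\big[(k-2)e_{k-2}-2k\,e_k+(k+2)e_{k+2}\big].$$

It follows that $\bar S=\operatorname{Re}(C_6e^{6i\alpha}+C_8e^{8i\alpha})$, where

$$C_6=-\big\langle b\,(\tfrac32Y_2+\tfrac{15}2Y_4)\,e^{-6i\theta}\big\rangle,\qquad C_8=3\langle bY_4e^{-8i\theta}\rangle.$$

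The derivatives

$$(Y_4^2e^{-8i\theta})'=2bY_4e^{-8i\theta},\qquad(Y_2Y_4e^{-6i\theta})'=b(Y_2+Y_4)e^{-6i\theta}$$

have zero mean. Hence $C_8=0$ and $C_6=\frac{3i}2Z$, with $Z=4i\langle bY_4e^{-6i\theta}\rangle$. By periodicity, $Z=0$ unless $L=\pi/6$ or $L=\pi/3$.

In these two cases, insert (S5) with period $2L$ and symmetrize:

$$LZ=-\frac1{\sin4L}\iint_{[-L,L]^2}b(\theta)b(\theta')\cos3(\theta+\theta')\,\cos\big(4L-|\theta-\theta'|\big)\,d\theta\,d\theta'.$$

So $Z$ is real. Equation (S2) gives $q=\operatorname{Re}\big[C_6e^{6i\alpha}/(\frac{27}2\langle b\rangle-6i\delta)\big]$, whose odd part is

$$q_{\rm odd}(\theta)=-\lambda\,\frac{Z}{9\langle b\rangle}\sin6\theta,\qquad0\le\lambda\le1. \tag{S8}$$

On $[-L,L]$ write $b=\int\mathbf 1_{[-s,s]}\,d\rho(s)$, where $\rho$ is $|b'(s)|\,ds$ on $(0,L)$ plus an atom of mass $b(L)$ at $L$. Then

$$L\langle b\rangle=\int s\,d\rho(s),\qquad LZ=\iint\zeta(s,t)\,d\rho(s)\,d\rho(t),$$

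with $\zeta$ symmetric. For $s\le t$, put $\tau=L-t$ and $\omega(s)=\sin2s\,\sin2(L-s)$. Integrating over $[-s,s]\times[-t,t]$, which gives twice the contribution of $\theta'<\theta$, we find

$$\zeta(s,t)=\frac{\sin6s}{12}-\frac{\sin2s\,\sin2\tau\,(\cos2s\mp\cos2\tau)}{\sqrt3},\qquad\zeta(s,s)=\pm\tfrac23\,\omega(s)\sin2s. \tag{S9}$$

The upper signs are for $L=\pi/6$ and the lower signs for $L=\pi/3$.

**The case $L=\pi/6$.** If $\tau\le s$, both terms of $\zeta$ are nonnegative. If $\tau>s$, then $\zeta$ decreases with $\tau$, so $\zeta(s,t)\ge\zeta(s,s)\ge0$. Thus $Z\ge0$, and $q_{\rm odd}\le0$ on $(0,L)$. Since $h_1<0$ there, (S6) fails.

**The case $L=\pi/3$.** We use the identities

$$\cos2x\cos2y+\tfrac12-\sin2(L-x)\sin2(L-y)=\tfrac12\big[1+\cos(2x+2y+\tfrac\pi3)\big]$$

and $\sin6s=4\omega(s)\sin(2s+\frac{2\pi}3)$. They give

$$\Gamma(\theta,s)\ge\tfrac2{\sqrt3}\,\omega(\theta)\omega(s),\qquad|\sin6s|\le2\sqrt3\,\omega(s). \tag{S10}$$

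We claim that $|\zeta(s,t)|\le\frac32t\,\omega(s)$ for $s\le t$. We have

$$\partial_t\zeta=\tfrac2{\sqrt3}E\sin2s,\qquad E=\cos4\tau+\cos2\tau\cos2s.$$

For the lower bound put $m=\sin2(L-s)$.

- If $s\le\pi/6$, then $m\ge\sqrt3/2$ and $E\ge-9/8$.
- If $s\ge\pi/6$, then $0\le\sin2\tau\le m\le\sqrt3/2$ and $E\ge\frac12-2m^2$.

In both cases $E\ge-\frac{3\sqrt3}4m$, so $\partial_t\zeta\ge-\frac32\omega(s)$. Since $\zeta(s,s)\ge-\frac32s\,\omega(s)$, the lower bound follows.

For the upper bound, if $t\le\pi/12$ then $E<0$, so $\zeta\le\zeta(s,s)\le0$. If $t\ge\pi/12$, we use $\cos2s+\cos2\tau\ge0$ and (S10) to get $\zeta\le\frac{\sqrt3}6\omega(s)\le\frac32t\,\omega(s)$. This proves the claim.

Consequently $|\zeta|\le\frac32[t\,\omega(s)+s\,\omega(t)]$ everywhere, with strict inequality in the open square. Hence $|Z|<3\langle b\rangle\int\omega\,d\rho$. By (S7), (S8), (S10) and $\omega(L)=0$,

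$$|q_{\rm odd}(\theta)|<\tfrac2{\sqrt3}\,\omega(\theta)\int\omega\,d\rho\le h_1(\theta)\qquad(0<\theta<L).$$

So (S6) fails again, and $2\nu$ must be an integer. ∎

## IV. Oscillations with a single burst

We complete the proof of Theorem 1 by excluding $\nu\ge1$ for single bursts. If $\psi'''+4\psi'=0$, then (S4) gives

$$\Big[\psi A''-\psi'A'+(\psi''+4\psi)A\Big]_{\theta_0}^{\theta_1}=-2\kappa\int_{\theta_0}^{\theta_1}\psi\,\frac{dR}{A}. \tag{S11}$$

*The case $\nu\ge2$.* Suppose that $R$ is strictly monotone on $[\theta_0,\theta_0+\pi]$, and take $\psi=\sin^2(\theta-\theta_0)$. The left side of (S11) is $2[A(\theta_0+\pi)-A(\theta_0)]$. It has the sign of $dR$, because $h$ is $\pi$-periodic. The right side has the opposite sign. So both intervals of monotonicity are shorter than $\pi$, and $\nu<2$.

*The case $\nu=1$.* Let $\theta_-<\theta_+<\theta_-+\pi$ be the minimum and maximum points of $R$. Take $\psi=\sin(\theta-\theta_-)\sin(\theta_+-\theta)$ and integrate over a period. The left side vanishes, while $\psi\,dR$ is a nonzero positive measure. This is impossible.

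*The case $\nu=3/2$.* Here $h$ has period $\pi/2$, and it is smooth by Lemma 1 applied to $P_n-1$. Suppose that $R$ increases on $[\theta_0,\theta_0+\pi/2]$, and put $F(\theta)=A(\theta)+A(\theta+\pi/2)$. With $\psi=\sin2(\theta-\theta_0)$, Eq. (S11) gives $F'(\theta_0)<0$. But

$$(hF)'(\theta_0)=R'(\theta_0)+R'(\theta_0+\pi/2)\ge0,$$

so $h'(\theta_0)>0$. In the same way, $h'(\theta_0)<0$ if $R$ decreases on that interval.

Both intervals of monotonicity are shorter than $\pi$, hence longer than $\pi/2$. At the maximum $\theta_+$ of $R$ we obtain $h'(\theta_+-\pi/2)>0>h'(\theta_+)$, contrary to periodicity. ∎

## V. Limit density and pseudo-cumulants

We prove Theorem 2, so now $\Theta=\pi/2$. Apply Lemma 1 to $Q_n=P_n-1$ and $S_n=b_n\mathcal L^21$. It shows that $P_n\to h(\theta-\varphi)$ with all $\varphi$-derivatives. The limit is determined by $r$, so it does not depend on the subsequence. Either $|\delta|=\infty$ and $h\equiv1$, or $h$ solves the homogeneous equation (S2) with

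$$8D(\alpha)=3\langle b\rangle+\langle b(\theta)\cos4(\theta-\alpha)\rangle. \tag{S12}$$

**The limit is not Lorentzian.** Suppose that $h\equiv1$. Then $u$ solves the autonomous equation (5) with minimal period $\pi/2$. We may take it even and increasing on $(0,\pi/4)$, so that $b_1=\langle b\cos4\theta\rangle>0$. Thus $D''\not\equiv0$, the constant function does not solve the homogeneous equation (S2), and $|\delta_n|\to\infty$.

The functions $Y_{2,n}$ stay bounded, and (S5) gives

$$\varepsilon_n\delta_nP_n^{(1)}\to\tfrac14b_1\sin4(\theta-\varphi).$$

The function $\delta_n(P_n-1-\varepsilon_nP_n^{(1)})$ solves (S1) with the smoothly bounded source $b_n\mathcal L^2(\varepsilon_n\delta_nP_n^{(1)})$. By Lemma 1(iii) it tends to zero. Hence $\delta_n(h_n-1)\to\frac14b_1\sin4\theta$, and (6) yields $\langle\sin4\theta\,u'/u\rangle=0$. This is false, since the integrand is positive almost everywhere.

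Therefore $h\not\equiv1$, $\delta$ is finite, and $D$ is not constant. Shift $\theta$ so that $\langle be^{4i\theta}\rangle=\beta\langle b\rangle$ with $0<\beta<1$. After renaming $8\delta/\langle b\rangle$ as $\delta$, we have $h=f_{\beta,\delta}$.

**The second pseudo-cumulant.** Put $P_m=\pi^{-1}\int_0^\pi Pe^{2im\varphi}d\varphi$. Expanding $e^{ikV}$, for $k>0$, in powers of $e^{2i\varphi}=(V-z)/(V-\bar z)$ gives

$$W_2=A^2\Big[\Big(1+2\sum_{m\ge1}P_m\Big)^2-1-4\sum_{m\ge1}mP_m\Big].$$

So $W_2$ converges. In the limit $P_m=\hat h_me^{2im\theta}$, and $\hat h_1=0$ because $h$ has period $\pi/2$. Let $m\ge2$ be the first index with $\hat h_m\ne0$. The lowest harmonic of the bracket is $4(1-m)\hat h_me^{2im\theta}\ne0$. Since $W_2=0$ for a LD, this proves (a).

**Symmetric bursts.** Suppose that $r$ is even, and measure $\theta$ from $t=0$. The periodic solution $z$ is unique, so $z(t)=-\overline{z(-t)}$. Hence $A$, $h$, $b$ and $D$ are even. The odd and even parts of $Dh'+\frac12D'h+\delta h=\text{const}$ give $h\propto D^{-1/2}$ and $\delta=0$.

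Now $w=h(\theta-\varphi)\sin^2\!\varphi/(\pi A)$, and $D(\theta-\varphi)/\sin^4\!\varphi$ is a positive quartic polynomial in $V$. This gives (8), with $z_j=\mu-A\cot(\theta-\alpha_j)$. Here $\alpha_1$ and $\alpha_2=\alpha_1+\pi/2$ are the zeros of $D$ in the lower half-plane, modulo $\pi$. These points follow the noiseless flow and are exchanged when $\theta$ increases by $\pi/2$.

If $z_j=ia_j$, the normalization of (8) is Gauss's formula

$$\int_{\mathbb R}\frac{dV}{\sqrt{(V^2+a_1^2)(V^2+a_2^2)}}=\frac{\pi}{\operatorname{AGM}\big(\frac12(a_1+a_2),\sqrt{a_1a_2}\big)}.$$

Any pair of points can be moved to the imaginary axis by a real Möbius map $M$. This multiplies both arguments of the AGM in (9) by $|M'(z_1)M'(z_2)|^{1/2}$ and divides the integral by the same factor. Hence (9) holds in general. ∎

## VI. Existence of the oscillations

We prove Theorem 3. We first solve the limit problem by a global continuation that preserves monotonicity, in the spirit of [19], and then restore the noise.

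Let $\ell=\pi/4$. Given $\mathbf x=(u_0,\beta;u_1,\delta)$, put $f=f_{\beta,\delta}$. Solve (5) on $[-\ell,\ell]$ with $h=f$, $u(0)=u_0$ and $u'(0)=u_1$. Put $b=u^{2p-6}f^p$ and $B=\langle be^{4i\theta}\rangle/\langle b\rangle$, with means over this interval, and define

$$\mathcal G(\mathbf x)=\big(u'(\ell)-u'(-\ell),\ \beta-\operatorname{Re}B;\ \ u(\ell)-u(-\ell),\ \operatorname{Im}B\big).$$

The reflection $\theta\to-\theta$ changes the signs of the last two variables and of the last two components. Let $\Sigma_\kappa$ be the set of zeros of $\mathcal G$ with $u_1=\delta=0$, $\beta>0$ and $u'\ge0$ on $[0,\ell]$. On this set $\beta=B<1$, $f\le\sqrt2$, and $f'>0$ on $(0,\ell)$.

**Step 1. Maximum principle.** On $\Sigma_\kappa$, differentiation of (5) gives

$$\mathcal Mu'=\kappa f'/u>0,\qquad\mathcal M=-\partial_\theta^2-1-3I_0u^{-4}+\kappa fu^{-2}.$$

By the strong maximum principle and Hopf's lemma, $u'>0$ on $(0,\ell)$, with simple zeros at the ends. So $\Sigma_\kappa$ is open among the symmetric zeros, also when $\kappa$ varies. Testing against the principal Dirichlet eigenfunction of $\mathcal M$ on $(0,\ell)$ shows that its eigenvalue is positive. Thus $\mathcal M^{-1}$ exists and preserves positivity.

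**Step 2. Bounds.** Let $\kappa\le\kappa_1$ and $d=I_0^{1/4}$. Since $u''(0)\ge0$, we have $u(0)\le d$. Where $u\ge d$, we have $u''+u+C\ge0$ with $C=\sqrt2\kappa_1/d$. Integrating backwards from $\ell$ gives $u(\theta)+C\ge(u(\ell)+C)\cos(\ell-\theta)$ as long as $u\ge d$. Hence $u(\ell)+C\le\sqrt2(d+C)$.

The inequality $u''(\ell)\le0$ bounds $u(\ell)$ from below. Multiplying (5) by $u'$ and integrating gives

$$I_0\big(u(0)^{-2}-u(\ell)^{-2}\big)\le u(\ell)^2+2\sqrt2\,\kappa_1\ln\frac{u(\ell)}{u(0)},$$

which bounds $u(0)$ from below.

**Step 3. The branching point.** Let $u_*>0$ solve $u_*^4+\kappa u_*^2=I_0$. Put $g=\kappa/u_*^2$, so that $\kappa^2/I_0=g^2/(1+g)$. In the symmetric problem write $u=u_*(1+\beta\eta)$ and $\eta_0=\eta(0)$. The map

$$H(\eta_0,\beta,\kappa)=\beta^{-1}\big(u'(\ell),\ \beta-B\big)$$

extends smoothly to $\beta=0$. Since $f=1-\frac\beta6\cos4\theta+O(\beta^2)$, the equation $H=0$ at $\beta=0$ reads

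$$\eta''+(4+2g)\eta=\tfrac g6\cos4\theta,\qquad\eta'(0)=\eta'(\ell)=0,\qquad1+\tfrac p{12}=(2p-6)\langle\eta\cos4\theta\rangle.$$

Testing against $\cos4\theta$ gives $(2g-12)\langle\eta\cos4\theta\rangle=g/12$. Hence

$$g=\tfrac25(12+p),$$

which is $\kappa=\kappa_c:=J_c/\pi$.

At this value $0<4+2g<16$, so $\eta$ is unique and is a negative multiple of $\cos4\theta$. The root in $g$ is simple, so $\partial H/\partial(\eta_0,\kappa)$ is invertible. Call this zero $\mathbf y_c$. Nearby zeros with $\beta>0$ have $u'\ge0$, because $\eta'$ is positive inside and has simple zeros at the ends.

**Step 4. Counting the symmetric zeros.** Fix $\kappa_1>\kappa_c$. Let $\Sigma$ consist of $\mathbf y_c$ and the sets $\Sigma_\kappa$ with $0<\kappa\le\kappa_1$, in the coordinates $(\eta_0,\beta,\kappa)$. We claim that $\Sigma$ is compact. By Step 2, any sequence has a subsequence along which $u_n\to u$, $\beta_n\to\beta$ and $\kappa_n\to\kappa$.

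- If $\beta>0$ and $\kappa>0$, the limit lies in $\Sigma_\kappa$.
- If $\kappa=0$, then (S4) and $A'(0)=A'(\ell)=0$ make $u$ constant. Then $B\le0$, so $\beta=0$.
- If $\beta=0$, then $b$ is monotone on $[0,\ell]$ and $\langle b\cos4\theta\rangle=0$. So $u\equiv u_*$.

In the last case $\eta_{0,n}$ is bounded. Otherwise $(u_n-u_{*,n})/(u_n(0)-u_{*,n})$ would converge along a subsequence to $\cos(\sqrt{4+2g}\,\theta)$. This nonconstant function would be monotone on $[0,\ell]$ and orthogonal to $\cos4\theta$, which is impossible. The limit is therefore $\mathbf y_c$, and the claim follows.

By Steps 1 and 3, $\Sigma$ is also open in the zero set of $H$ in $\{\beta\ge0,\ 0<\kappa\le\kappa_1\}$. Take a small value that is regular for $H$ and for its restrictions to the faces $\beta=0$ and $\kappa=\kappa_1$. Its preimage near $\Sigma$ is a compact one-dimensional manifold. Exactly one endpoint lies on $\beta=0$, so an odd number lie on $\kappa=\kappa_1$. Thus, for every $\kappa>\kappa_c$, the symmetric problem has odd local degree at the compact set $\Sigma_\kappa$.

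**Step 5. The odd directions are nondegenerate.** At a point of $\Sigma_\kappa$, let $\tilde f=\partial_\delta f|_{\delta=0}$. By (7), $G=\sqrt D\,\tilde f$ vanishes at $0$ and $\ell$ and solves $-(\sqrt D\,G')'=f'$. The function $G_0=\sqrt D\,f'$ vanishes at the same points, and direct differentiation gives

$$-(\sqrt D\,G_0')'=\Big[48-24\beta\,\frac{3\cos4\theta+\beta}{3+\beta\cos4\theta}\Big]f'.$$

The bracket lies in $[24,72]$. By the maximum principle,

$$f'/72\le\tilde f\le f'/24\quad\text{on }(0,\ell). \tag{S13}$$

Suppose that $(\tilde u_1,\tilde\delta)$ lies in the kernel of the derivative of the last two components of $\mathcal G$ with respect to $(u_1,\delta)$. The variation of $u$ is then $\tilde\delta\,\mathcal M^{-1}(\kappa\tilde f/u)$, and $\tilde\delta\,\mathcal I[\tilde f]=0$, where

$$\mathcal I[F]=\int_0^\ell b\,\Big[\frac{6-2p}{u}\,\mathcal M^{-1}\Big(\frac{\kappa F}u\Big)-p\,\frac Ff\Big]\sin4\theta\,d\theta.$$

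By Step 1, $\mathcal I[f']=-\int_0^\ell b'\sin4\theta\,d\theta=4\beta\int_0^\ell b\,d\theta$. Also

$$N:=\int_0^\ell b\,\frac{f'}f\sin4\theta\,d\theta=\int_0^\ell b\,\frac{2\beta\sin^24\theta}{D}\,d\theta\le\beta\int_0^\ell b\,d\theta.$$

The positivity of $\mathcal M^{-1}$ and (S13) now give

$$\mathcal I[\tilde f]\ge\frac{\mathcal I[f']+pN}{72}-\frac{pN}{24}\ge\frac{4-2p}{72}\,\beta\int_0^\ell b\,d\theta>0.$$

So the kernel is trivial. By the reflection symmetry, the last two components of $\mathcal G$ therefore equal an invertible matrix times $(u_1,\delta)$ near $\Sigma_\kappa$. The nearby solutions of $\mathcal G=(y;0)$ are thus exactly the symmetric ones, and the Jacobian at each of them is block diagonal. Hence $\Sigma_\kappa$ is an isolated set of zeros of the full map $\mathcal G$, with odd local degree.

**Step 6. Restoring the noise.** Let $\mathbf x$ range over a small neighbourhood of $\Sigma_\kappa$, and $\chi$ over a small ball in $C[-\ell,\ell]$. Put $h=f_{\beta,\delta}+\chi$. With initial data $(u_0,u_1)$, solve

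$$\lambda^{-2}u''+u=I_0u^{-3}-\kappa h/u,\qquad b=u^{2p-6}h^p,\qquad\lambda=1+\varepsilon\delta\langle b\rangle/8.$$

For small $\varepsilon$ the contraction principle determines $\lambda$. Define $B$ and $\mathcal G_\varepsilon(\mathbf x,\chi)$ by the same formulas as before.

Extend $b$ periodically, and let $P$ be the solution from Lemma 1(i) for the weight $b(\theta/\lambda)$ and the period $\lambda\pi/2$. Let $\bar f$ be the mean-one solution of (7) with $D$ replaced by $3+\operatorname{Re}(Be^{-4i\theta})$. Set

$$\mathcal K_\varepsilon(\mathbf x,\chi)(\theta)=P(0,\lambda\theta)-\bar f(\theta).$$

By Lemma 1(ii) the values of $\mathcal K_\varepsilon$ are uniformly bounded and uniformly Lipschitz, so this map is compact. It is continuous by the uniqueness in Lemma 1(i). Moreover $\mathcal K_\varepsilon\to0$ uniformly as $\varepsilon\to0$. Indeed, from any sequence of arguments with $\varepsilon_n\to0$ we can extract one along which $\mathbf x_n$ converges and $b_n$ converges weakly. Lemma 1(iii) and (S12) then give the same limit for the two terms of $\mathcal K_{\varepsilon_n}$.

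For small $\varepsilon$, the map $(\mathcal G_\varepsilon,\ \chi-\mathcal K_\varepsilon)$ therefore has the same Leray–Schauder degree as $(\mathcal G_0,\chi)$. This is the degree of $\mathcal G$, which is odd, so the map has a zero.

At that zero $B=\beta$, hence $\bar f=f_{\beta,\delta}$ and $h(\theta)=P(0,\lambda\theta)$. The values of $u$ and $u'$ match at $\pm\ell$. After undoing the rescaling by $\lambda$, we have a periodic solution of (4)–(5), and hence of (2).

As $\varepsilon\to0$, $\chi\to0$ and $\mathbf x$ approaches the compact set $\Sigma_\kappa$. On that set $\pi r=u^2f$ is positive, even and strictly increasing on $[0,\ell]$. The solutions are therefore nonconstant for small $\varepsilon$, and every subsequential limit is a symmetric single-burst limit oscillation. ∎
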